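# A Short Proof of the Generalization Guarantee for Robust Metric Learning on Grassmann Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Xu, Deng, and Huang (2019) stated a generalization bound for a triplet metric learning model on Grassmann manifolds. The known route to such bounds combines McDiarmid's inequality, a decomposition of U-statistics, symmetrization, the contraction principle, and an estimate of a Rademacher average. We give a self-contained proof that keeps only the decomposition. The other four tools are replaced by two applications of one elementary identity for a sample of Poisson size. For the squared Frobenius regularizer and hinge weight $\mu\le1$, we obtain the published bound with smaller constants. An example shows that the published statement is false for large $\mu$ and for the other three norms considered there. We prove corrected bounds for these cases.

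## Introduction

A metric learned from triplets is trained on dependent terms, because each sample occurs in many triplets. Several methods deal with this dependence. Algorithmic robustness (Bellet and Habrard 2015) allows many regularizers, but its bounds involve covering numbers of the input space. The stability analysis of regularized triplet learning (Chen et al. 2023) assumes a strongly convex objective. Neither gives the dimension-free bound that Luo et al. (2019, Theorem 1) state for their nonconvex Robust Large Margin Nearest Neighbor (RLMNN) model.

The closest earlier argument is that of Cao, Guo, and Ying (2016) for pairs. It concentrates the largest deviation around its mean, passes to independent blocks, symmetrizes with a second sample, removes the hinge by contraction, and estimates a Rademacher average. Lemmas 1–4 of Luo et al. prepare this route for triplets. Their main text does not write out the deduction, and we have not seen their supplement.

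Our proof rests on a simple observation. Consider the parameter with the largest gap between expected and observed loss, and add one observation. The new maximizer has no greater loss on that observation than the old one. Since the hinge is monotone, we then know in which direction its argument has moved. For a sample of Poisson size, this sign information bounds the exponential moments of the gap directly.

The identity we use is due to Mecke (1967), and Poisson sample sizes go back to Kac (1949). Bounding the derivative of a moment generating function through such an identity is an idea from Stein's method (Chatterjee 2007; Ghosh and Goldstein 2011). For concentration of Poisson functionals around their means, see Bachmann and Peccati (2016). Comparing optimizers on neighboring samples is familiar from stability theory (Bousquet and Elisseeff 2002). The average over permutations is due to Hoeffding (1963), and we combine it with Hölder's inequality as in Janson (2004). We have not found the use of Mecke's identity in place of symmetrization and contraction in earlier work.

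**Our Contributions.**

- We prove the bound of Luo et al. for the squared Frobenius norm and $\mu\le 1$; their experiments take $\mu=0.5$. The only inequalities quoted are those of Cauchy–Schwarz, Hölder, Jensen, and Markov. With an explicit extra factor, the proof covers every $\mu$.
- We show that the statement cannot hold in its full published generality. For the $L_1$, mixed $(2,1)$, and trace norms, we repair it by a factor of order $\sqrt{\ln D}$, where $D$ is the input dimension. This order is optimal.

## Notations

Let $n\ge3$, $m=\lfloor n/3\rfloor$, and $n_3=n(n-1)(n-2)$. We write $\mathcal E$ for expectation and $[t]_+=\max(t,0)$. The function $r(y,y')$ is $1$ if $y\ne y'$ and $0$ otherwise. The symbols $\circ$, $\otimes$, and $\oplus$ denote the Hadamard product, Kronecker product, and block diagonal sum. Matrices carry the trace inner product, and $\|\cdot\|_*$ is the dual of $\|\cdot\|$. Unsubscripted bars $|\cdot|$ on a vector or matrix denote its Euclidean (Frobenius) norm. All functions are assumed measurable.

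## Backgrounds

### Robust LMNN on Grassmann Manifold

The samples $\mathbf B_i=(\mathbf A_i,y_i)$, $1\le i\le n$, are i.i.d. The $D\times D$ matrix $\mathbf A_i$ represents a $p$-dimensional subspace, and $y_i$ is its label. Put $\mathbf G_{ij}=\mathbf A_i-\mathbf A_j$. The $d\times d$ weight matrix $\mathbf W_{ij}$, where $d<D$, is a fixed function of $(\mathbf B_i,\mathbf B_j)$ with entries in $[0,1]$ and $\|\mathbf W_{ij}\|_F^2\le\gamma$. For $\mathbf P\in\mathbb R^{D\times d}$ and $\mu>0$, define
$$\mathcal D_{ij}=\|\mathbf W_{ij}\circ(\mathbf P^T\mathbf G_{ij}\mathbf P)\|_F^2,\qquad 
\Phi_{\mathbf P}(\mathbf B_i,\mathbf B_j,\mathbf B_l)=\frac{\mathcal D_{ij}}v+\mu\, r(y_i,y_l)[1+\mathcal D_{ij}-\mathcal D_{il}]_+ .$$

Luo et al. leave $v$, and the number $u$ below, undefined. We read them as the numbers of target neighbors and impostors per sample. Accordingly, let $\mathcal T$ be any fixed nonempty set of at most $nuv$ ordered triples of distinct indices, and let $\tau=|\mathcal T|/n_3\le1$. The empirical risk and its expectation are
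$$\varepsilon_{\mathbf B,\mathbf W}(\mathbf P)=\frac1{n_3}\sum_{(i,j,l)\in\mathcal T}\Phi_{\mathbf P}(\mathbf B_i,\mathbf B_j,\mathbf B_l),\qquad 
\varepsilon_{\mathbf W}(\mathbf P)=\tau\,\mathcal E\Phi_{\mathbf P}(\mathbf B_1,\mathbf B_2,\mathbf B_3).$$
For $\lambda>0$, the RLMNN solution is any
$$\mathbf P_{\mathbf B,\mathbf W}\in\operatorname*{argmin}_{\mathbf P\in\mathcal P}\ \big(\varepsilon_{\mathbf B,\mathbf W}(\mathbf P)+\lambda\|\mathbf P\|^2\big).\tag{1}$$
The feasible set $\mathcal P$ has $\mathbf 0$ in its closure, as does the set of matrices of full column rank. Remark 2 discusses these conventions.

### The Published Bound

Let $G_*=\sup\|\mathbf G_{12}\|_*^2$ and $G_F=\sup\|\mathbf G_{12}\|_F^2$. Both suprema are over the input space and are assumed finite. For $0<\delta<1$, set
$$\mathcal R(K)=\frac{2(1/v+2\mu)K}{\sqrt m}+\frac\mu{\sqrt m}+\sqrt{\frac n2\varphi^2\ln\frac1\delta},\qquad 
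\varphi=\frac{2(nv+nu+uv)}{n_3}\Big(\frac Kv+\mu(1+4K)\Big).$$
Theorem 1 of Luo et al. asserts that, with probability at least $1-\delta$,
$$\Gamma:=\varepsilon_{\mathbf W}(\mathbf P_{\mathbf B,\mathbf W})-\varepsilon_{\mathbf B,\mathbf W}(\mathbf P_{\mathbf B,\mathbf W})\le\mathcal R(\gamma G_*/\lambda^2).\tag{2}$$

## Generalization Bounds

**Definition 1.** For $b>0$, write $X\preceq(a,b)$ if $\ln\mathcal Ee^{sX}\le as+b^2s^2/2$ for all $s\ge0$.

By Markov's inequality, such an $X$ is at most $a+b\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$. The relation respects multiplication by positive constants. It also respects sums, whatever the dependence: if $X_i\preceq(a_i,b_i)$, then Hölder's inequality with exponents $(b_1+b_2)/b_i$ gives $X_1+X_2\preceq(a_1+a_2,b_1+b_2)$.

In both lemmas below, $T_1,T_2,\dots$ are i.i.d. with law $\nu$, $k\ge1$ is an integer, and $N$ is an independent Poisson variable with mean $k$. We write $\nu g=\int g(t)\,d\nu(t)$.

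**Lemma 1** (Mecke's identity). For $j\ge0$, let $g_j(t)$ be a function that also depends symmetrically on $T_1,\dots,T_j$, with $\sup|g_j|=O(j+1)$. Then
$$\mathcal E\Big[k\,\nu g_N-\sum_{i\le N}g_N(T_i)\Big]=k\,\mathcal E\big[g_N(T_{N+1})-g_{N+1}(T_{N+1})\big].$$

*Proof.* The first terms agree because $T_{N+1}$ has law $\nu$ and is independent of $(N,T_1,\dots,T_N)$. The second terms agree because $\mathcal E\sum_{i\le j}g_j(T_i)=j\,\mathcal Eg_j(T_j)$ and $j\Pr(N=j)=k\Pr(N=j-1)$. ∎

**Lemma 2.** Let $\Theta$ be a nonempty subset of a Euclidean unit ball, and let $f_\theta(t)=[c(t)+\langle\theta,x(t)\rangle]_+$. Suppose that for some $L>0$ and $C\ge0$, and for all $t$ and $\theta\in\Theta$,
$$|x(t)|\le L,\qquad h_\theta(t):=f_\theta(t)-\langle\theta,x(t)\rangle=\max\big(c(t),-\langle\theta,x(t)\rangle\big)\le C.$$
Then, with $M=L+C$,
$$\sup_{\theta\in\Theta}\sum_{i\le k}\big(\nu f_\theta-f_\theta(T_i)\big)\preceq\sqrt k\,\big(L+M/2,\ M\big).$$

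*Proof.* Note that $0\le f_\theta\le M$. By monotone convergence along a countable dense subset, we may take $\Theta$ finite, and we fix an ordering of it. For $s\ge0$, put
$$Z_j=\max_\theta\Big(k\,\nu f_\theta-\sum_{i\le j}f_\theta(T_i)\Big),\qquad \xi_j=k\,\nu x-\sum_{i\le j}x(T_i),\qquad w_j=e^{sZ_j}\le e^{skM},$$
and let $\theta_j$ be the first maximizer. Our target is $Z_k$. We omit the subscript $N$, mark the subscript $N+1$ by a prime, and write $T=T_{N+1}$.

*Adding one point.* Using each of $\theta,\theta'$ as a competitor for the other gives
$$0\le f_{\theta'}(T)\le Z-Z'\le f_\theta(T)\le M.$$
If $f_{\theta'}(T)=f_\theta(T)$, both parameters solve both maximization problems, so $\theta'=\theta$. Otherwise $\langle\theta',x(T)\rangle<\langle\theta,x(T)\rangle$, since the hinge is nondecreasing. In either case,
$$h_{\theta'}(T)\ge h_\theta(T)\qquad\text{and}\qquad0\le w-w'\le sMw.\tag{3}$$

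*Two uses of Lemma 1.* Taking $g_j=w_jh_{\theta_j}$ and using (3), we get
$$\mathcal E\big[w(Z-\langle\theta,\xi\rangle)\big]=k\,\mathcal E\big[wh_\theta(T)-w'h_{\theta'}(T)\big]\le ksMC\,\mathcal Ew.\tag{4}$$
Taking $g_j=w_j\langle\xi_j,x\rangle$ and using $\xi'=\xi-x(T)$, we get
$$\begin{aligned}\mathcal E\big[w|\xi|^2\big]&=k\,\mathcal E\big[(w-w')\langle\xi,x(T)\rangle+w'|x(T)|^2\big]\\&\le ksML\,\mathcal E\big[w|\xi|\big]+kL^2\,\mathcal Ew.\end{aligned}\tag{5}$$
By (5) and Cauchy–Schwarz, $\eta=\mathcal E[w|\xi|]/\mathcal Ew$ satisfies $\eta^2\le ksML\eta+kL^2$. Hence $\eta\le\sqrt kL+ksML$. Since $\langle\theta,\xi\rangle\le|\xi|$, (4) gives
$$\frac d{ds}\ln\mathcal Ee^{sZ}=\frac{\mathcal E[wZ]}{\mathcal Ew}\le\eta+ksMC\le\sqrt kL+ksM^2.$$
Differentiation is justified by $-NM\le Z\le kM$. Integrating, we obtain $Z\preceq\sqrt k\,(L,M)$.

*Returning to $k$ points.* We have $Z\ge Z_k-M[N-k]_+$ and $\mathcal E[N-k]_+=\frac12\mathcal E|N-k|\le\sqrt k/2$. As $N$ is independent of $Z_k$, Jensen's inequality gives $\mathcal Ee^{sZ}\ge e^{-sM\sqrt k/2}\,\mathcal Ee^{sZ_k}$. ∎

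**Theorem 1.** Suppose the norm in (1) satisfies $\|\cdot\|\ge\|\cdot\|_F$. Let $K>0$ satisfy $K\ge(\mu\tau)^2\gamma G_F/\lambda^2$, and put
$$a=\frac{3K}{2v}+\frac{\mu(1+7K)}2,\qquad b=\frac Kv+\mu(1+3K).$$
Then, with probability at least $1-\delta$,
$$\Gamma\le\sqrt{\frac\tau m}\Big(a+b\sqrt{2\ln\tfrac1\delta}\Big)\le\mathcal R(K).\tag{6}$$
In particular, for the Frobenius norm, the published bound (2) holds whenever $\mu\tau\le1$, and so for all $\mu\le1$.

*Proof.* Comparison with $\mathbf 0$ in (1) gives $\|\mathbf P_{\mathbf B,\mathbf W}\|_F^2\le R^2:=\mu\tau/\lambda$. All suprema below are over $\|\mathbf P\|_F\le R$.

*The loss is a sum of two hinges.* Let $\mathbf p_1,\dots,\mathbf p_d$ be the columns of $\mathbf P$. Then $\mathcal D_{ij}=\sum_{\alpha,\beta}(\mathbf W_{ij})_{\alpha\beta}^2\langle\mathbf p_\alpha\mathbf p_\beta^T,\mathbf G_{ij}\rangle^2=\langle\theta_{\mathbf P},\psi_{ij}\rangle$, where
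$$\theta_{\mathbf P}=R^{-4}\bigoplus_{\alpha,\beta}(\mathbf p_\alpha\mathbf p_\beta^T)^{\otimes2},\qquad\psi_{ij}=R^4\bigoplus_{\alpha,\beta}(\mathbf W_{ij})_{\alpha\beta}^2\,\mathbf G_{ij}^{\otimes2}.\tag{7}$$
Summing the norms of the blocks gives $|\theta_{\mathbf P}|\le1$ and $|\psi_{ij}|\le R^4\gamma G_F\le K$. Thus $0\le\mathcal D_{ij}\le K$, and each term of $\Phi_{\mathbf P}(\mathbf B_1,\mathbf B_2,\mathbf B_3)$ fits Lemma 2. With $r=r(y_1,y_3)$, the data are:

| Term | $c$ | $x$ | $L$ | $C$ |
|---|---|---|---|---|
| $\mathcal D_{12}/v$ | $0$ | $\psi_{12}/v$ | $K/v$ | $0$ |
| $\mu r[1+\mathcal D_{12}-\mathcal D_{13}]_+$ | $\mu r$ | $\mu r(\psi_{12}-\psi_{13})$ | $2\mu K$ | $\mu(1+K)$ |

Adding the two conclusions, every nonempty set $J$ of disjoint triples satisfies
$$\Delta_J:=\sup_{\mathbf P}\sum_{(i,j,l)\in J}\big(\mathcal E\Phi_{\mathbf P}-\Phi_{\mathbf P}(\mathbf B_i,\mathbf B_j,\mathbf B_l)\big)\preceq\sqrt{|J|}\,(a,b).$$

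*Averaging.* Cut the first $3m$ entries of a permutation $\pi$ of $\{1,\dots,n\}$ into $m$ consecutive triples. Let $J_\pi$ consist of those in $\mathcal T$. Each member of $\mathcal T$ lies in $J_\pi$ for a fraction $m/n_3$ of all $\pi$, so $|J_\pi|$ has average $m\tau$. With $\Delta_\emptyset=0$, concavity of the square root gives
$$\Gamma\le\frac1{m\,n!}\sum_\pi\Delta_{J_\pi}\preceq\sqrt{\frac\tau m}\,(a,b).$$
This proves the first inequality in (6).

*Constants.* Clearly $a\le2(1/v+2\mu)K+\mu$. Moreover, $(nu+nv)^2\ge4n^2uv\ge4n\tau n_3$ and $n_3\le3mn^2$. Hence
$$\frac n2\varphi^2\ge\frac{8n^2\tau}{n_3}\,b^2\ge\frac43\cdot\frac{2\tau b^2}m,\tag{8}$$
which proves the second inequality. For the Frobenius norm, $G_*=G_F$, so $K=\gamma G_*/\lambda^2$ is admissible when $\mu\tau\le1$. If this value is zero, let $K\downarrow0$. ∎

**Remark 1.** For any $R>0$, the proof gives (6) uniformly over $\|\mathbf P\|_F\le R$, with $K=\gamma G_FR^4$. It therefore applies to any regularizer that confines the solution to such a ball. It is also unchanged if $\Phi_{\mathbf P}$ is multiplied by an indicator depending on its three arguments, such as that of $y_i=y_j\ne y_l$. One multiplies $c$ and $x$ by the same indicator.

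## Examples and Discussions

The proof of Theorem 1 is complete. This section treats the remaining cases of (2).

### The Published Statement Needs Restrictions

**Proposition 1.** For all large $n$, there are instances with $\tau=1$ and $\delta=1/2$ in which (2) fails:

1. for the $L_1$, mixed $(2,1)$, and trace norms, with $\mu=1$;
2. for the Frobenius norm, with large $\mu$.

*Proof.* Take all triples, $v=n-1$, $u=n-2$, $p=d=2^n$, $D=2p$, and $\mathcal P=\mathbb R^{D\times d}$. Let $\mathbf z_i$ be uniform on $\{0,1\}^p$, and let $\mathbf A_i=\operatorname{diag}(\mathbf z_i,\mathbf 1-\mathbf z_i)$, an orthogonal projection of rank $p$. Let $y_i\in\{0,1\}$ be an independent fair bit. Set $\mathbf W_{ij}=\mathbf e_1\mathbf e_1^T$, $\gamma=1$, $\mu\ge1$, and $\lambda=\mu/8$.

The labels are independent of the distances, so every $\mathbf P$ satisfies
$$\varepsilon_{\mathbf W}(\mathbf P)\ge\tfrac\mu2\,\mathcal E(1+\mathcal D_{12}-\mathcal D_{13})=\tfrac\mu2.$$
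With probability $1-(1-2^{-n})^{2^n}>1/2$, some coordinate $k$ satisfies $(\mathbf z_i)_k=y_i$ for all $i$. On this event, $\mathbf P=\mathbf e_k\mathbf e_1^T$ gives $\mathcal D_{ij}=r(y_i,y_j)$, and all four of its norms equal $1$. Its hinge term is $\mu\,r(y_i,y_j)r(y_i,y_l)$. If the classes have sizes $n_0$ and $n_1$, this term is nonzero on $n_0n_1(n-2)\le n^2(n-2)/4$ triples. Comparing with this $\mathbf P$ in (1) yields
$$\Gamma\ge\frac\mu2-\frac1{n-1}-\frac{\mu n}{4(n-1)}-\frac\mu8\ge\frac\mu{16}\qquad(n\ge21).$$

In case 1, the dual norms are the largest absolute entry, the largest row norm, and the operator norm, so $G_*=1$. In case 2, $G_*=D$, and we take $\mu=\sqrt D$. In both cases the right side of (2) is $\mathcal R(64)=O(\mu/\sqrt n)$, with an absolute implied constant. ∎

### The Other Three Norms

Theorem 1 already covers these norms in terms of $G_F$. To keep the smaller quantity $G_*$, we use the following result of Ball, Carlen, and Lieb (1994). If $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values, $2\le q<\infty$, and $F=\frac12\|\cdot\|_{S_q}^2$, then
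$$F(X+Y)+F(X-Y)-2F(X)\le(q-1)\|Y\|_{S_q}^2.\tag{9}$$

**Proposition 2.** For the $L_1$, mixed $(2,1)$, and trace norms, let $K>0$ satisfy $K\ge(\mu\tau)^2\gamma G_*/\lambda^2$. If the first term of $\mathcal R(K)$ is multiplied by $7\sqrt{\ln D}$, the resulting quantity bounds $\Gamma$ with probability at least $1-\delta$. No multiplier of order $o(\sqrt{\ln D})$ suffices.

*Proof.* Put $q=32\ln D$. By (9), the convex function $F$ is differentiable and
$$\langle\nabla F(\xi)-\nabla F(\xi-x),x\rangle\le(q-1)\|x\|_{S_q}^2.$$
Also $|\langle\nabla F(\xi),x\rangle|\le\|\xi\|_{S_q}\|x\|_{S_q}$ and $\langle\nabla F(\xi),\xi\rangle=\|\xi\|_{S_q}^2$. In Lemma 2, assume instead that $\|\theta\|_{tr}\le1$ and $\|x\|_{S_q}\le L$. The choice $g_j=w_j\langle\nabla F(\xi_j),x\rangle$ gives the bound (5) for the $S_q$ norm, with $qkL^2$ in place of $kL^2$. The conclusion of the lemma becomes $\sqrt k\,(\sqrt qL+M/2,\,M)$.

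For a $D\times D$ matrix $X$, define $\iota X$ as follows. For the $L_1$ norm, it is the diagonal matrix of the entries of $X$. For the mixed norm, it is the block diagonal sum of the rows. For the trace norm, it is $X$. In each case $\iota$ preserves inner products, and $\iota X$ has trace norm $\|X\|$, operator norm $\|X\|_*$, and rank at most $D^2$.

The solution lies in $\|\mathbf P\|\le R=\sqrt{\mu\tau/\lambda}$. On this ball, apply $\iota$ to every Kronecker factor in (7). Then
$$\|\psi_{ij}\|_{S_q}\le D^{4/q}K=e^{1/8}K,\qquad\|\theta_{\mathbf P}\|_{tr}=R^{-4}\sum_{\alpha,\beta}\|\mathbf p_\alpha\mathbf p_\beta^T\|^2\le1.$$
Indeed, the sum equals $\|\mathbf P\|_F^4$ for the trace norm. For the other two norms it is at most $(\sum_\alpha\|\mathbf p_\alpha\|_1^2)^2\le\|\mathbf P\|_{(2,1)}^4\le\|\mathbf P\|_1^4$, by Minkowski's inequality.

Now repeat the proof of Theorem 1 with $e^{1/8}K$ in place of $K$. The new $a$ is at most $\mu+2e^{1/8}\sqrt q\,(1/v+2\mu)K$, and $e^{1/8}\sqrt{32}<7$. The quantity $b^2$ grows by a factor of at most $e^{1/4}<4/3$, which (8) absorbs.

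For the last assertion, use case 1 of Proposition 1, where $\ln D=(n+1)\ln2$. ∎

**Remark 2.** Luo et al. call $\varepsilon_{\mathbf W}$ the expectation of the empirical risk, but their formula (23) omits the factor $\tau$. The two definitions agree when all triples are used. For sparse $\mathcal T$ the factor is necessary: without it, constant $\mathbf A_i$ and fair binary labels give $\Gamma\ge\mu(1/2-\tau)$, whereas the right side of (2) is $O(\mu/\sqrt n)$ for $u,v\le n$.

Fixed weights, fixed index triples, and i.i.d. $\mathbf B_i$ are what make the empirical risk a U-statistic, as their lemmas require. Suppose instead that $\mathcal T$ is selected from the data, for example by nearest neighbors. Put $\tau=nuv/n_3$ and $\varepsilon_{\mathbf W}=\mathcal E\varepsilon_{\mathbf B,\mathbf W}$. If $\tau\le1/\sqrt m$, as happens for bounded $v$, $u\le n$, and large $n$, then $0\le\Phi_{\mathbf P}\le b$ gives $\Gamma\le\tau b\le\mathcal R(K)$ for every sample, with $K$ as in Theorem 1. We make no claim for denser selections of this kind, or for weights and subspace normalizations refitted to the whole sample.

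## Conclusions

The generalization bound for RLMNN follows from a comparison of two maximizers, two uses of a Poisson identity, and an average over permutations. The argument controls the mean and the tail together, and it improves the published constants for the Frobenius regularizer with $\mu\le1$. For large $\mu$ and for the other three norms, the published statement is false, and the same method yields corrected bounds.

## References

Bachmann, S., and Peccati, G. 2016. Concentration bounds for geometric Poisson functionals: Logarithmic Sobolev inequalities revisited. *Electronic Journal of Probability* 21. arXiv:1504.03138.

Ball, K.; Carlen, E. A.; and Lieb, E. H. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115:463–482.

Bellet, A., and Habrard, A. 2015. Robustness and generalization for metric learning. *Neurocomputing* 151:259–267. arXiv:1209.1086.

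Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *Journal of Machine Learning Research* 2:499–526.

Cao, Q.; Guo, Z.-C.; and Ying, Y. 2016. Generalization bounds for metric and similarity learning. *Machine Learning* 102:115–132. arXiv:1207.5437.

Chatterjee, S. 2007. Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138:305–321.

Chen, J.; Chen, H.; Jiang, X.; Gu, B.; Li, W.; Gong, T.; and Zheng, F. 2023. On the stability and generalization of triplet learning. In *AAAI Conference on Artificial Intelligence*. arXiv:2302.09815.

Ghosh, S., and Goldstein, L. 2011. Concentration of measures via size-biased couplings. *Probability Theory and Related Fields* 149:271–278.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24:234–248.

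Kac, M. 1949. On deviations between theoretical and empirical distributions. *Proceedings of the National Academy of Sciences* 35:252–257.

Luo, L.; Xu, J.; Deng, C.; and Huang, H. 2019. Robust metric learning on Grassmann manifolds with generalization guarantees. In *Thirty-Third AAAI Conference on Artificial Intelligence*.

Mecke, J. 1967. Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9:36–58.
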